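\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypp}[theorem]{Hypotheses}
\newtheorem{rmkk}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\kms}{\kappa_{\rm ms}}
\newcommand{\kas}{\kappa_{\rm as}}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\re}{Re}

\title{The Poisson clock is the optimal renewal sampler for passive linear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stable passive linear feedback loops whose control is updated at renewal times of mean rate $n$. We ask which gap law is best when the gain is bounded by $\kappa$ but the dimension and the natural frequencies of the plant are unknown. For gaps with a finite third moment and $\kappa<n$, the worst-case expected integral of the squared hold error, at unit initial velocity, is at least $1/(n(n-\kappa))$. Equality holds exactly for exponential gaps. The exponential law is also the only one that keeps every loop of gain below $n$ mean-square stable, while periodic sampling has gain margin zero. For gap densities of exponentially weighted bounded variation, we prove that the almost sure and mean-square gain margins coincide, and we determine when they are positive. For Poisson sampling with small white noise, we give a law of large numbers with explicit constants.
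\end{abstract}

\section{Introduction}

A digital controller measures the state at discrete instants and holds its command in between. When the instants form a renewal process, the designer has two things to choose: the mean rate, and the law of the gaps. This paper concerns the second choice.

Stability under random sampling is a classical subject. Kushner and Tobias \cite{KT} treated it with stochastic Lyapunov functions and observed that jitter can stabilize a loop. Later developments are surveyed in \cite{TCL}. These criteria concern a given plant, and the rates that they require depend on its dynamics.

Dhama and Pahlajani \cite{DP} studied the limit of fast renewal sampling. Iyer and Kumar \cite{IK} added small white noise and obtained limit theorems for
\[
dX^{\e,n}_t=\big(AX^{\e,n}_t-BKX^{\e,n}_{\pi^n(t)}\big)dt+\e\,dW_t ,
\]
where $\pi^n(t)$ is the latest sampling time. The gap $\xi$ enters their limiting equations through $M=\E\xi^2/(2\E\xi)$. At a fixed mean, $M$ is smallest for periodic sampling. Antunes and Hespanha \cite{AH} also find evenly spaced samples optimal, for $h_2$ and $h_\infty$ control of a known discrete-time plant with an integer mean gap.

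The constants in \cite{IK} grow exponentially with $|A|$, so those results describe clocks that are faster than the plant. A flexible structure, however, may have modes faster than any available clock. In infinite dimensions, arbitrarily fast periodic sampling can destroy stability \cite{RT}; a wave model is examined mode by mode in \cite{BBELL}. The positive results in \cite{LRT,Wa} use compactness or spectral assumptions, and those in \cite{BE} use state-dependent sampling times.

We therefore ask: \emph{if we know only that the loop is passive and that its gain is at most $\kappa$, which gap law is best, and how fast must it sample?}

\subsection{The Novelty and Methods}

The answer reverses the ranking given by $M$. Among gap laws with a finite third moment, the exponential law uniquely minimizes the worst-case hold error at every gain below the sampling rate. It also uniquely maximizes the mean-square gain margin. Any rate above the gain then suffices, whatever the frequencies of the plant.

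For a single loop, almost sure stability is usually much weaker than mean-square stability \cite{SB}. We prove that this difference disappears in the worst case over passive loops, provided that the gap density has exponentially weighted bounded variation. In this class the Poisson clock is thus the unique optimum for almost sure stability too. We know of no earlier result of either kind.

The idea that random timing removes resonances is not ours. It appears in alias-free sampling \cite{SS}, intermittent Kalman filtering \cite{PS} and randomized Hamiltonian Monte Carlo \cite{BS}. Our upper bounds use Krasovskii's device of taking the squared velocity as a Lyapunov function. For non-exponential gaps we add a storage functional, in the spirit of integral quadratic constraints \cite{MR}. The lower bounds come from the positive definiteness of a combination of iterated tails of the gap law. For the almost sure result we attach many fast oscillators to a mean-square unstable loop. They act as a heat bath, as in \cite{FKM}, and turn rare bursts of the loop into steady exponential growth.

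\subsection{Plan of the paper}

Section \ref{s2} states the results and Section \ref{s3} collects the tools. Section \ref{s4} proves the optimality of the Poisson clock, Section \ref{s5} the equality of the two margins, and Section \ref{s6} the criterion for a positive margin. Section \ref{s7} treats the noise.

\subsection{Notations}

We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_{\rm HS}$ for the Hilbert--Schmidt norm, and $|v|_P^2=v^\top Pv$. The cosine transform is $\widehat G(\omega)=\int_0^\infty G(t)\cos\omega t\,dt$. We regard $\mathbb C^N$ as the real Euclidean space $\R^{2N}$. Positive constants $c,C$ may change from line to line.

\section{Problem Formulation, Assumptions and Main Results}\label{s2}

Throughout, $\xi,\xi_1,\xi_2,\dots$ are i.i.d.\ positive random variables with law $\nu$, and
\[
\E\xi=1,\qquad \E\xi^3<\infty .
\]
For real $n>0$, put $\tau^n_k=(\xi_1+\dots+\xi_k)/n$ with $\tau^n_0=0$, and let $\pi^n(t)$ be the largest $\tau_k^n\le t$. We study
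\begin{equation}\label{loop}
\dot x^n_t=Ax^n_t-BB^\top x^n_{\pi^n(t)},\qquad x^n_0=x_0 .
\end{equation}

\begin{hypp}[Passive loop]
The matrices $A\in\R^{d\times d}$ and $B\in\R^{d\times m}$ satisfy $A+A^\top\le0$, and $F:=A-BB^\top$ is Hurwitz. The dimensions $d,m$ are arbitrary.
\end{hypp}

We call such a pair \emph{admissible}, and we call $|B|^2$ its \emph{gain}. Thus \eqref{loop} is the noise-free system of \cite{IK} with the collocated feedback $K=B^\top$. We do not require $A$ to be invertible or to commute with $BK$.

The difference between the current and the held state is the central term in \cite{IK}. We measure its effect on the control by the \emph{worst-case hold error}
\[
\mathcal E_n(\kappa):=\sup\ \E\int_0^\infty\big|B^\top(x^n_t-x^n_{\pi^n(t)})\big|^2dt .
\]
The supremum runs over all admissible pairs with $|B|^2\le\kappa$ and all $x_0$ with $|Fx_0|\le1$.

\begin{theorem}[Optimal hold error]\label{T1}
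If $0<\kappa<n$, then
\[
\mathcal E_n(\kappa)\ge\frac1{n(n-\kappa)},
\]
with equality if and only if $\xi$ is exponential. If $\kappa\ge n$, then $\mathcal E_n(\kappa)=\infty$.
\end{theorem}

A loop is \emph{mean-square stable} if $\E|x^n_{\tau^n_k}|^2\to0$ for every $x_0$. It is \emph{almost surely stable} if $x^n_{\tau^n_k}\to0$ a.s.\ for every $x_0$. Define the \emph{gain margins} of $\nu$ by
\begin{align*}
\kms&:=\inf\{|B|^2:(A,B)\text{ admissible, not mean-square stable at }n=1\},\\
\kas&:=\inf\{|B|^2:(A,B)\text{ admissible, not almost surely stable at }n=1\}.
\end{align*}
The time change $t\mapsto t/n$ replaces $(A,B,n)$ by $(A/n,B/\sqrt n,1)$. Hence the margins at rate $n$ are $n\kms$ and $n\kas$, and $\mathcal E_n(\kappa)=n^{-2}\mathcal E_1(\kappa/n)$. With $\sup\emptyset=0$, put
\[
\Theta:=\sup\big\{\kappa\ge0:\ \omega\,\E\sin\omega\xi\ge\kappa\,\E(1-\cos\omega\xi)\text{ for all }\omega>0\big\}.
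\]

\begin{theorem}[Optimal gain margin]\label{T2}
We have
\[
\kms\le\Theta\le1-\tfrac13\sup_{t\ge0}\big|\PP(\xi>t)-e^{-t}\big| ,
\]
and $\kms=1$ if and only if $\xi$ is exponential. Moreover, $\PP(\xi\le t)\ge\Theta\,\E(\xi\wedge t)$ for all $t\geq0$. In particular, $\kms=0$ whenever the gaps are bounded away from zero, as they are for periodic sampling.
\end{theorem}

\begin{rmkk}
The ratio $\E(1-\cos\omega\xi)/(\omega\E\sin\omega\xi)$ tends to the constant $M$ of \cite{IK} as $\omega\to0$. So $M$ describes the slow modes, while $\Theta$ accounts for all modes. The worst-case bounds in Theorems \ref{T1} and \ref{T2} are proved with loops in which $A$ is invertible and commutes with $BK$. They therefore hold within the class of \cite{IK} as well.
\end{rmkk}

The next two results need some regularity.

\begin{hypp}[Regular gaps]\label{H}
The law $\nu$ has a density $p$ of bounded variation, and $\int_{(0,\infty)}e^{\delta t}|dp|(t)<\infty$ for some $\delta>0$.
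\end{hypp}

This covers uniform laws, phase-type laws, and gamma laws of shape at least one.

\begin{theorem}[Equality of the margins]\label{T3}
Under Hypotheses \ref{H}, $\kas=\kms$. Consequently, in this class $\kas\le1$, with equality if and only if $\xi$ is exponential.
\end{theorem}

The equality does not hold loop by loop. With exponential gaps, the oscillator of Section \ref{s4} at gain $n$ has constant mean square at the sampling times. By the strict Jensen inequality, it is nevertheless almost surely stable.

\begin{theorem}[Positivity of the margin]\label{T4}
Under Hypotheses \ref{H}, $\kms>0$ if and only if $\Theta>0$.
\end{theorem}

\begin{rmkk}
Let $p$ be regular and absolutely continuous on $(0,\infty)$. Then $\omega\E\sin\omega\xi\to p(0+)$ as $\omega\to\infty$. So $\Theta>0$ exactly when $p(0+)>0$ and $\E\sin\omega\xi>0$ for all $\omega>0$. For example, the density proportional to $(a+t)e^{-t}$, rescaled to mean one, has a positive margin for every $a>0$ and margin zero for $a=0$. It is not monotone when $a<1$. The uniform law on $[0,2]$ has margin zero, because $\E\sin\pi\xi=0$.

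We do not compute the margin of a general law, and we make no claim about clocks that are not renewal processes.
\end{rmkk}

Finally, let $W$ be a $d$-dimensional Brownian motion independent of the gaps. Let $X^{\e,n}$ solve \eqref{loop} with the added term $\e\,dW_t$, and let $dX^\e_t=FX^\e_tdt+\e\,dW_t$ with $X_0^\e=x_0$.

\begin{theorem}[Law of large numbers type result]\label{T5}
Let $\xi$ be exponential and let $(A,B)$ be admissible with $\kappa=|B|^2<n$. For all $T>0$ and $\e\ge0$,
\[
\E\sup_{t\le T}|X^{\e,n}_t-X^\e_t|^2\le\frac{|Fx_0|^2+\e^2T\big(|A|_{\rm HS}^2+n|B|_{\rm HS}^2\big)}{2n(n-\kappa)} .
\]
\end{theorem}

For $\e=0$ the bound holds on the whole half-line and depends on $A$ only through the initial velocity.

\section{Preliminaries}\label{s3}

Until Section \ref{s7} we take $n=1$ and drop it from the notation.

\subsection{Classical Results from Literature}

\begin{lemma}[{\cite[Chapter I, Corollary 1.26]{SW}}]\label{pd}
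Let $G\in L^1[0,\infty)$ be right-continuous with $\widehat G\ge0$. Then $|G(t)|\le G(0)$ for all $t\geq0$.
\end{lemma}

Indeed, by the cited result the even extension of $G$ has an integrable transform, and Fourier inversion holds at $0$ and almost everywhere.

\begin{lemma}[{\cite[Chapter 1]{BP}}]\label{pf}
A linear map of the symmetric $d\times d$ matrices that preserves positive semidefiniteness has a nonzero positive semidefinite eigenvector whose eigenvalue is its spectral radius.
\end{lemma}

\begin{lemma}[\cite{FK}]\label{fk}
For i.i.d.\ matrices with $\E\log^+|\Psi_1|<\infty$, the limit $\gamma=\lim k^{-1}\E\log|\Psi_k\cdots\Psi_1|$ exists in $[-\infty,\infty)$, and $k^{-1}\log|\Psi_k\cdots\Psi_1|\to\gamma$ a.s.
\end{lemma}

\begin{lemma}[Stone; see {\cite[Section VII.2]{As}}]\label{stone}
Suppose that $\nu$ has mean one, a density and a finite exponential moment. Then the signed measure $\widetilde U(da)=\sum_{k\ge0}\nu^{*k}(da)-da$ on $[0,\infty)$ satisfies $\int e^{\delta a}|\widetilde U|(da)<\infty$ for some $\delta>0$.
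\end{lemma}

\subsection{Key estimates}

Put
\[
\Gamma(t)=\int_0^te^{sA}ds,\qquad f_v(t)=B^\top\Gamma(t)v,\qquad \Psi(t)=I+F\Gamma(t).
\]
Since $|e^{tA}|\le1$, we have $|f_v'|\le|B||v|$. Let $v_k=Fx_{\tau_k}$ be the velocity just after the $k$th sample. As $F$ is invertible, stability can be read off from $(v_k)$.

\begin{lemma}\label{vel}
The hold error at time $\tau_k+t<\tau_{k+1}$ is $f_{v_k}(t)$, and $v_{k+1}=\Psi(\xi_{k+1})v_k$. Moreover, $\Psi(t)v=e^{tA}v-Bf_v(t)$ and
\begin{equation}\label{key}
|\Psi(t)v|^2=|e^{tA}v|^2-\frac d{dt}|f_v(t)|^2+|Bf_v(t)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Between samples, $\ddot x=A\dot x$. Hence $x_{\tau_k+t}=x_{\tau_k}+\Gamma(t)v_k$, which gives the first two claims. The others follow from $A\Gamma(t)=e^{tA}-I$ and $f_v'(t)=B^\top e^{tA}v$.
\end{proof}

The second moments of $v_k$ are governed by the map $P\mapsto\E[\Psi(\xi)^\top P\Psi(\xi)]$. Mean-square stability means that its spectral radius is less than one. The decay is then geometric, so the Borel--Cantelli lemma gives $\kms\le\kas$.

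\begin{lemma}\label{lyap}
Let $\xi$ have a density and let $(A,B)$ be admissible. Suppose that a positive definite quadratic form $V$ and a constant $c>0$ satisfy
\[
\E V(\Psi(\xi)v)\le V(v)-\big(|v|^2-\E|e^{\xi A}v|^2\big)-c\,\E|f_v(\xi)|^2
\]
for all $v$. Then the loop is mean-square stable.
\end{lemma}

\begin{proof}
Both subtracted terms are nonnegative. If both vanish, analyticity gives $|e^{tA}v|\equiv|v|$ and $B^\top e^{tA}v\equiv0$. Then $e^{tF}v=e^{tA}v$ has constant norm, so $v=0$. By compactness of the unit sphere, $\E V(\Psi(\xi)v)\le\rho V(v)$ for some $\rho<1$.
\end{proof}

Under Hypotheses \ref{H} we have $p(t)\le Ce^{-\delta t}$. If $\phi$ is $C^1$ and $\phi,\phi'$ grow at most polynomially, then also
\begin{equation}\label{ibp}
\E\phi'(\xi)=-p(0+)\phi(0)-\int_{(0,\infty)}\phi\,dp .
\end{equation}

\section{Proof of the Optimality Theorems \ref{T1} and \ref{T2}}\label{s4}

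We first treat the Poisson clock, and then test an arbitrary clock on a family of oscillators.

\begin{lemma}\label{poi}
If $\xi$ is exponential, then $\kms\ge1$, and $\mathcal E_1(\kappa)\le1/(1-\kappa)$ for $\kappa<1$.
\end{lemma}

\begin{proof}
For $\phi=|f_v|^2$ we have $\E\phi'(\xi)=\E\phi(\xi)=\E\int_0^\xi\phi$. If $|B|^2\le\kappa<1$, then \eqref{key} gives
\[
\E|\Psi(\xi)v|^2\le\E|e^{\xi A}v|^2-(1-\kappa)\E|f_v(\xi)|^2\le|v|^2-(1-\kappa)\E\int_0^\xi|f_v|^2 .
\]
The first inequality gives stability, by Lemma \ref{lyap}. Summing the second along $(v_k)$ bounds the hold error.
\end{proof}

Define the iterated tails
\[
H_1(t)=\PP(\xi>t),\qquad H_2(t)=\E(\xi-t)_+,\qquad H_3(t)=\tfrac12\E(\xi-t)_+^2 .
\]
They are integrable. They satisfy $H_3'=-H_2$, $H_2'=-H_1$ a.e., and $H_1(0)=H_2(0)=1$. Their cosine transforms are
\[
\widehat H_1=\frac{\E\sin\omega\xi}{\omega},\qquad \widehat H_2=\frac{\E(1-\cos\omega\xi)}{\omega^2},\qquad \widehat H_3=\frac{\E(\omega\xi-\sin\omega\xi)}{\omega^3}>0 .
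\]

On $\mathbb C$, take $A=i\omega$ and $B=\sqrt\kappa\,I$ with $\omega,\kappa>0$. This oscillator is admissible. Here $\Psi(t)$ is multiplication by $e^{i\omega t}-\kappa(e^{i\omega t}-1)/(i\omega)$, and $|f_v(t)|^2=2\kappa|v|^2(1-\cos\omega t)/\omega^2$. By \eqref{key},
\begin{equation}\label{osc}
\E|\Psi(\xi)|^2=1-2\kappa(\widehat H_1-\kappa\widehat H_2),\qquad \E\int_0^\xi|f_v|^2=2\kappa\widehat H_3|v|^2 .
\end{equation}
Summing a geometric series, its expected total hold error for $|v_0|=1$ is $\widehat H_3/(\widehat H_1-\kappa\widehat H_2)$ if the denominator is positive. Otherwise the error is infinite.

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that $\mathcal E_1(\kappa)<\infty$, and define $s>0$ by $s(s+\kappa)=1/\mathcal E_1(\kappa)$. The computation above shows that
\[
G:=H_1-\kappa H_2-s(s+\kappa)H_3
\]
has $\widehat G\ge0$. By Lemma \ref{pd}, $G\le G(0)$.

Now $G=Y'-sY$ a.e., where $Y=(s+\kappa)H_3-H_2$. Hence $\int_0^\infty e^{-st}G\,dt=-Y(0)=1-(s+\kappa)H_3(0)$. Since $G(0)=1-\kappa-s(s+\kappa)H_3(0)$, we obtain
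\begin{equation}\label{sum}
1-\kappa-s=s\int_0^\infty e^{-st}\big(G(0)-G(t)\big)dt\ge0 .
\end{equation}
Thus $\kappa<1$ and $1/\mathcal E_1(\kappa)=s(s+\kappa)\le1-\kappa$.

Equality forces $s=1-\kappa$. Then $G$ is constant by \eqref{sum}, and so $G=0$ because $G$ is integrable. This says that $H_3''+\kappa H_3'-sH_3=0$. The characteristic roots are $s$ and $-1$, and $H_3$ is bounded. Therefore $H_3$ is a multiple of $e^{-t}$, and $H_1(t)=e^{-t}$. The converse is Lemma \ref{poi}, and the time change gives the statement for general $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $\kappa>\Theta$, then $\widehat H_1-\kappa\widehat H_2<0$ at some $\omega>0$. By \eqref{osc}, that oscillator is not mean-square stable. Hence $\kms\le\Theta$.

The other inequalities are trivial if $\Theta=0$, so let $\Theta>0$. Any $\kappa$ in the set defining $\Theta$ has $\kappa\le1$, by Lemma \ref{pd} applied to $H_1-\kappa H_2$. That set is closed. So $G=H_1-\Theta H_2$ has $\widehat G\ge0$, and
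\[
|G(t)|\le G(0)=1-\Theta .
\]
The bound $G(t)\le1-\Theta$ is exactly $\PP(\xi\le t)\ge\Theta\,\E(\xi\wedge t)$.

Solving $H_2'=-\Theta H_2-G$ gives $\Theta|H_2(t)-e^{-\Theta t}|\le1-\Theta$. Therefore $|H_1(t)-\Theta e^{-\Theta t}|\le2(1-\Theta)$. Also $|\Theta e^{-\Theta t}-e^{-t}|\le1-\Theta$, because $|\partial_\theta(\theta e^{-\theta t})|\le1$ for $\theta\geq0$. Thus $|H_1(t)-e^{-t}|\le3(1-\Theta)$. Lemma \ref{poi} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{s5}

We assume Hypotheses \ref{H} in this section. The theorem rests on the following proposition.

\begin{proposition}\label{bath}
Let $(A_0,B_0)$ be admissible and not mean-square stable, and let $\beta>0$. There is an admissible pair of gain $|B_0|^2+\beta$ for which the matrices $\Psi(\xi_k)$ have Lyapunov exponent $\gamma>0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{fk}, a loop with $\gamma>0$ is not almost surely stable. Proposition \ref{bath} therefore gives $\kas\le\kms+\beta$ for every $\beta>0$. The inequality $\kms\le\kas$ was noted in Section \ref{s3}, and the last assertion follows from Theorem \ref{T2}.
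\end{proof}

We prove the proposition in three steps. The symbols $F_0,\Gamma_0,\Psi_0$ and $f_v$ refer to $(A_0,B_0)$, whose input space is $\R^m$.

\subsection{The Unstable Loop}

By Lemma \ref{pf}, there are $\rho\ge1$ and a nonzero $P\ge0$ with
\begin{equation}\label{eig}
\E|\Psi_0(\xi)v|_P^2=\rho|v|_P^2\qquad\text{for all }v .
\end{equation}

The unobservable subspace $\mathcal K=\{v:f_v\equiv0\}$ is $A_0$-invariant, and $\Psi_0(t)=e^{tF_0}$ on it. For $v\in\mathcal K$ we get $\rho^k|v|_P^2=\E|e^{\tau_kF_0}v|_P^2\to0$. Hence $P\mathcal K=0$. Compressing $A_0$ to $\mathcal K^\perp$, which contains the range of $B_0$, preserves admissibility, the gain and \eqref{eig}. So we may assume that $\mathcal K=0$. Analyticity of $f_v$ and compactness then give $\E(|f_v(\xi)|\wedge1)^2\ge c$ for unit $v$. By homogeneity,
\begin{equation}\label{obs}
\E(|f_v(\xi)|\wedge1)^2\ge c(|v|\wedge1)^2\qquad\text{for all }v .
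\end{equation}

We claim that the form
\[
q(u):=\E|(\Psi_0(\xi)-I)B_0u|_P^2
\]
is not identically zero. Otherwise $PF_0\Gamma_0(t)B_0\equiv0$ by analyticity, so $PF_0$ vanishes on the reachable subspace $\mathcal C$ of $(A_0,B_0)$. As $F_0\mathcal C=\mathcal C$, we get $P\mathcal C=0$. Modulo $\mathcal C$, the maps $\Psi_0(t)$ and $e^{tF_0}$ agree. Hence $\rho^k|v|_P^2=\E|e^{\tau_kF_0}v|_P^2\to0$ for every $v$, contradicting $P\ne0$.

We can therefore choose an orthonormal basis $u_1,\dots,u_m$ of $\R^m$ that avoids the proper subspace $\{q=0\}$. Extend $(u_j)$ periodically in $j$.

\subsection{The Bath}

Take an integer $L$, put $N=mL$, and fix distinct numbers $\alpha_1,\dots,\alpha_N\in[1,2]$. For $\Omega\ge1$, define on $\mathbb C^N$
\[
A_1=i\Omega\operatorname{diag}(\alpha_j),\qquad (B_1u)_j=\sqrt{\beta/L}\,\langle u_j,u\rangle .
\]
Then
\[
B_1^\top w=\sqrt{\beta/L}\sum_j(\re w_j)u_j,\qquad B_1^\top B_1=\beta I,\qquad B_1^\top A_1^{-1}B_1=0 .
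\]
Set $A=A_0\oplus A_1$ and $Bu=(B_0u,B_1u)$. The gain is $|B_0|^2+\beta$.

For $\Omega>|A_0|$ the two blocks have disjoint spectra, and each is observable. So no eigenvector of $A$ lies in $\ker B^\top$. An eigenvector of $F$ whose eigenvalue has nonnegative real part would, by dissipativity, be such a vector. Hence $(A,B)$ is admissible.

For a velocity $(v,w)$, put $y(t)=B_1^\top A_1^{-1}e^{tA_1}w$. The hold error is $f(t)=f_v(t)+y(t)-y(0)$, and the next velocity is
\begin{equation}\label{step}
v^+=e^{\xi A_0}v-B_0f(\xi),\qquad w^+=e^{\xi A_1}w-B_1f(\xi).
\end{equation}
For $|w|=1$ we have $|y|\le\sqrt\beta/\Omega$ and $|y'|\le\sqrt\beta$. Expand the squares and apply the Riemann--Lebesgue lemma. This shows that, for fixed $L$ and all large $\Omega$, every unit $w$ satisfies
\begin{equation}\label{RL}
\E|y'(\xi)|^2\le\frac\beta L,\qquad \E q(\Omega y(\xi))\ge\frac{\beta}{16L}\min_jq(u_j)>0 .
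\end{equation}

\begin{lemma}\label{heat}
There are $L$ and $c,C>0$ such that, for all large $\Omega$, all $v$ and all $w\ne0$, the variable $\log|w^+|$ is integrable and
\[
\E\log\frac{|w^+|^2}{|w|^2}\ge c\Big(\frac{|v|}{|w|}\wedge1\Big)^2-\frac C{\Omega^2}.
\]
\end{lemma}

\begin{proof}
By homogeneity, let $|w|=1$. Constants in this proof do not depend on $L,\Omega,v,w$. Functions are evaluated at $\xi$, and $\|\cdot\|_j$ is the norm of $L^j(\PP)$. By \eqref{step},
\[
|w^+|^2=(1+\beta|f|^2)(1-X),\qquad X=\frac{2\langle y',f\rangle}{1+\beta|f|^2}.
\]
We have $|X|\le r:=|y'|/\sqrt\beta\le1$. The power series of the logarithm gives
\[
\log(1-X)\ge-X-gX^2,\qquad g:=1-\log(1-r).
\]

Since $r\le|\re(e^{\xi A_1}w)|$, we have $1-r^2\ge\sum_j|w_j|^2\sin^2(\Omega\alpha_j\xi+\arg w_j)$. By concavity of the logarithm,
\[
g\le2-\sum_j|w_j|^2\log\sin^2(\Omega\alpha_j\xi+\arg w_j).
\]
As $p(t)\le Ce^{-\delta t}$ and $\Omega\alpha_j\ge1$, it follows that $\|g\|_2\le C$. This also proves integrability, because $\log|w^+|^2\ge-g$.

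Put $b=|v|+\Omega^{-1}$, so that $\|f\|_8\le Cb$. By \eqref{RL}, $\|r\|_8\le\epsilon:=L^{-1/8}$. Using both $|X|\le r$ and $|X|\le Cr|f|$, we obtain
\begin{equation}\label{b1}
\E[gX^2]\le\|g\|_2\|X\|_4^2\le C\epsilon^2(b\wedge1)^2 .
\end{equation}

Next, $|X-2\langle y',f\rangle|\le Cr|f|^2$. By \eqref{ibp},
\[
\E\langle y',f\rangle=-\tfrac12\int|y-y(0)|^2dp-\int\langle y,f_v\rangle\,dp-\E\langle y,f_v'\rangle ,
\]
which is at most $Cb/\Omega$ in absolute value. We use these two bounds when $b\le1$, and $|\E X|\le\epsilon$ when $b>1$. They give
\begin{equation}\label{b2}
|\E X|\le C\epsilon(b\wedge1)^2+C(b\wedge1)/\Omega .
\end{equation}

Finally, \eqref{obs} and $|f-f_v|\le2\sqrt\beta/\Omega$ imply
\begin{equation}\label{b3}
\E\log(1+\beta|f|^2)\ge c(|v|\wedge1)^2-C\Omega^{-2}.
\end{equation}
Fix $L$ so large that the terms with $\epsilon$ in \eqref{b1} and \eqref{b2} are absorbed by \eqref{b3}. Young's inequality absorbs the last term of \eqref{b2}.
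\end{proof}

\subsection{Proof of Proposition \ref{bath}}

Fix $L$ as in Lemma \ref{heat}. Suppose, for a contradiction, that $\gamma\le0$ along a sequence $\Omega\to\infty$.

Start from $v_0=0$ and $|w_0|=1$. Then $w_k\neq0$ a.s., and $\limsup_k k^{-1}\E\log|w_k|\le0$. Sum Lemma \ref{heat} over $k$. We find an integer $k_\Omega\ge\Omega$ such that, for $J$ uniform on $\{0,\dots,k_\Omega-1\}$ and independent of the gaps,
\begin{equation}\label{small}
\E\Big(\frac{|v_J|}{|w_J|}\wedge1\Big)^2\le\frac C{\Omega^2}.
\end{equation}

Let $y_k$ be the function $y$ formed from $w_k/|w_k|$, and put
\[
\eta_k=\Omega y_k(0),\qquad \zeta_k=\Omega\frac{v_k}{|w_k|}+B_0\eta_k,\qquad Z_k(t)=\Psi_0(t)\zeta_k-(\Psi_0(t)-I)B_0\eta_k .
\]
Equation \eqref{step} and the identity $B_1^\top A_1^{-1}B_1=0$ give
\begin{equation}\label{rec}
(\zeta_{k+1},\eta_{k+1})=\frac{|w_k|}{|w_{k+1}|}\big(Z_k(\xi_{k+1}),\ \Omega y_k(\xi_{k+1})\big).
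\end{equation}

We have $|\eta_k|\le\sqrt\beta$, and $\E(|\zeta_J|\wedge\Omega)^2\le C$ by \eqref{small}. Along a subsequence, $(\zeta_J,\eta_J)$ therefore converges in law to a pair $(\zeta,\eta)$ with $\E|\zeta|^2<\infty$. The pair $(\zeta_{J+1},\eta_{J+1})$ has the same limit, since $k_\Omega\to\infty$. Moreover, $|w_{J+1}|/|w_J|\to1$ in probability, by \eqref{step} and \eqref{small}. So \eqref{rec} yields
\begin{equation}\label{lim}
\big(Z_J(\xi_{J+1}),\ \Omega y_J(\xi_{J+1})\big)\Rightarrow(\zeta,\eta).
\end{equation}
The gap $\xi_{J+1}$ has law $\nu$ and is independent of $(v_J,w_J)$. We draw three conclusions from \eqref{lim}.

First, with $\xi$ independent of $(\zeta,\eta)$,
\begin{equation}\label{fix}
\zeta\overset{d}{=}\Psi_0(\xi)\zeta-(\Psi_0(\xi)-I)B_0\eta .
\end{equation}

Second, $\E q(\eta)>0$. This follows from \eqref{RL}, because $\Omega y_J$ is bounded.

Third, $\E[\eta\mid\zeta]=0$. To see this, let $\chi$ be smooth with compact support. The function $\Omega y_J$ has a primitive bounded by $\sqrt\beta/\Omega$. Also $|Z_J'|\le C(1+|\zeta_J|)$, since $\Psi_0'(t)=F_0e^{tA_0}$ is bounded. Integration by parts gives
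\[
\Big|\int_0^\infty\chi(Z_J(t))\,\Omega y_J(t)\,p(t)\,dt\Big|\le C_\chi\min\Big\{1,\frac{1+|\zeta_J|}\Omega\Big\}.
\]
The right side tends to zero in mean. Hence $\E[\chi(\zeta)\eta]=0$, as required.

Now take the expectation of $|\cdot|_P^2$ in \eqref{fix}. The cross term vanishes, and \eqref{eig} gives
\[
\E|\zeta|_P^2=\rho\,\E|\zeta|_P^2+\E q(\eta)>\E|\zeta|_P^2 .
\]
This is impossible. Hence $\gamma>0$ for all large $\Omega$. \qed

\section{Proof of Theorem \ref{T4}}\label{s6}

Necessity follows from $\kms\le\Theta$. For sufficiency, assume Hypotheses \ref{H} and $\Theta>0$. The term $\E\frac d{dt}|f_v|^2(\xi)$ coming from \eqref{key} need not be positive. We correct it by a functional that does not depend on the plant.

Let $\mathcal L$ be the space of $C^1$ functions $f:[0,\infty)\to\R^m$ with $f(0)=0$ and bounded derivative. Put
\[
\theta_af(t)=f(a+t)-f(a),\qquad \mathsf Q(f)=\E(|f|^2)'(\xi),\qquad \|f\|^2=\int_0^\infty e^{-2\sigma t}|f|^2dt .
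\]

\begin{lemma}\label{store}
There are $\sigma,c,C>0$, depending only on $\nu$, and there are a quadratic form $\mathsf S$ and a seminorm $\NN$ on $\mathcal L$, such that for all $f,g\in\mathcal L$:
\begin{enumerate}
\item[(a)] $\E\mathsf S(\theta_\xi f)-\mathsf S(f)\le\mathsf Q(f)-c\|f\|^2$;
\item[(b)] $|\mathsf S(f+g)-\mathsf S(f)|\le C\NN(g)(\NN(f)+\NN(g))$ and $\NN(f)\le C\sup|f'|$;
\item[(c)] $\E\NN(\theta_\xi f)^2+\E|f(\xi)|^2\le C\|f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $(A,B)$ be admissible with $\kappa=|B|^2\le1$. Set $V(v)=|v|^2+\mathsf S(f_v)$. By (b), $|\mathsf S(f_v)|\le C\kappa|v|^2$, so $V$ is positive definite for small $\kappa$.

For $v^+=\Psi(\xi)v$, linearity gives
\[
f_{v^+}=\theta_\xi f_v-f_{Bf_v(\xi)} .
\]
The derivative of the last function is bounded by $\kappa|f_v(\xi)|$. By (b), (c) and the Cauchy--Schwarz inequality,
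\[
\E|\mathsf S(f_{v^+})-\mathsf S(\theta_\xi f_v)|\le C\kappa\|f_v\|^2 .
\]
Combine this with (a) and \eqref{key}. The terms $\mathsf Q(f_v)$ cancel, and
\[
\E V(v^+)\le V(v)-\big(|v|^2-\E|e^{\xi A}v|^2\big)-(c-C\kappa)\|f_v\|^2 .
\]
By (c), Lemma \ref{lyap} applies whenever $\kappa$ is below a positive constant that depends only on $\nu$.
\end{proof}

\subsection{The Storage Functional: Proof of Lemma \ref{store}}

Decrease $\delta$ so that both Hypotheses \ref{H} and Lemma \ref{stone} hold with it, and let $0<\sigma<\delta/2$. For a symmetric integrable kernel $h$ on $[0,\infty)^2$, write
\[
[h](f)=\iint h(s,t)\langle f'(s),f'(t)\rangle\,ds\,dt .
\]
Then $\mathsf Q=[p(s\vee t)]$ and $[H_1(s\vee t)](f)=\E|f(\xi)|^2$. Define
\[
\mathsf P=\big[2\sigma e^{-2\sigma(s\wedge t)}H_1(|t-s|)\big],\qquad \mathsf R=[H_1(s\vee t)]-\frac{\mathsf P}{2\sigma}.
\]

\medskip\noindent\emph{Step 1: for small $\sigma$, the form $\mathsf P(f)$ is comparable to $\|f\|^2$.}
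Let
\[
\psi(z)=z\,\E e^{-z\xi}=p(0+)+\int_{(0,\infty)}e^{-zt}dp(t).
\]
This function is bounded and Lipschitz on $\re z\ge-\delta/2$. The Laplace transform of $H_1$ is $\Lambda(z)=1/z-\psi(z)/z^2$. Hence, uniformly in $|\omega|\ge1$,
\[
\omega^2\re\Lambda(i\omega-\sigma)=\re\psi(i\omega)+O(\sigma)=\omega\,\E\sin\omega\xi+O(\sigma).
\]
On this range $\omega\E\sin\omega\xi$ is bounded above. It is also at least $\Theta\,\E(1-\cos\omega\xi)\ge c$, by the Riemann--Lebesgue lemma.

On $|\omega|\le1$, the function $\re\Lambda(i\omega-\sigma)$ converges uniformly to $\widehat H_1(\omega)$ as $\sigma\to0$. This limit is continuous and at least $\Theta\widehat H_2>0$. We may thus fix $\sigma$ so that
\[
c\le(1+\omega^2)\re\Lambda(i\omega-\sigma)\le C\qquad\text{for all }\omega\in\R .
\]

The kernel of $\mathsf P$ equals $2\sigma e^{-\sigma(s+t)}e^{\sigma|t-s|}H_1(|t-s|)$. The Fourier transform of $e^{\sigma|t|}H_1(|t|)$ is $2\re\Lambda(i\omega-\sigma)$. Since $f(0)=0$, Plancherel's theorem gives
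\[
\mathsf P(f)=\frac{2\sigma}\pi\int_\R\re\Lambda(i\omega-\sigma)\,(\sigma^2+\omega^2)\Big|\int_0^\infty e^{-(\sigma+i\omega)t}f(t)\,dt\Big|^2d\omega .
\]
Therefore $c\|f\|^2\le\mathsf P(f)\le C\|f\|^2$.

\medskip\noindent\emph{Step 2: construction of $\mathsf S$ and proof of (a).}
The kernel of $\mathsf R$ vanishes when $s\wedge t=0$. Applying $-(\partial_s+\partial_t)$ to it gives the kernel of $\mathsf Q-\mathsf P$. So, with $j(a)=(\mathsf Q-\mathsf P)(\theta_af)$, which is a bounded function of $a$,
\[
\mathsf R(\theta_af)-\mathsf R(f)=\int_0^aj(t)\,dt .
\]
Define
\[
\mathsf S(f)=\mathsf R(f)-\int(\mathsf Q-\mathsf P)(\theta_af)\,\widetilde U(da).
\]
The renewal equation gives $\widetilde U-\nu*\widetilde U=\delta_0-H_1(a)\,da$, where $\delta_0$ is the point mass at zero. Hence
\[
\E\mathsf S(\theta_\xi f)-\mathsf S(f)=\int H_1j\,da+j(0)-\int H_1j\,da=\mathsf Q(f)-\mathsf P(f).
\]
Step 1 now gives (a).

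\medskip\noindent\emph{Step 3: proof of (b) and (c).}
Put
\[
\NN_0(f)^2=\|f\|^2+\int|f|^2\,|dp|,\qquad \NN(f)^2=\NN_0(f)^2+\int\NN_0(\theta_af)^2\,|\widetilde U|(da).
\]
By \eqref{ibp} and Step 1, the forms $\mathsf Q,\mathsf P,\mathsf R$ are bounded by $C\NN_0^2$. Thus $|\mathsf S|\le C\NN^2$, and polarization gives the first part of (b). The second part follows from $|\theta_af(t)|\le t\sup|f'|$.

Since $p(t)\le Ce^{-2\sigma t}$, for every $a\ge0$ we have
\[
\E|f(a+\xi)|^2\le Ce^{2\sigma a}\|f\|^2,\qquad \E\|f(a+\xi+\cdot)\|^2\le e^{2\sigma a}\,\E[e^{2\sigma\xi}]\,\|f\|^2 .
\]
Together with $\int e^{2\sigma t}|dp|<\infty$, these bounds give $\E\NN_0(\theta_{a+\xi}f)^2\le Ce^{2\sigma a}\|f\|^2$. Integrating against $|\widetilde U|$ proves (c). \qed

\section{The Noise Part: Proof of Theorem \ref{T5}}\label{s7}

Write $X=X^{\e,n}$, and put
\[
v_t=AX_t-BB^\top X_{\pi^n(t)},\qquad f_t=B^\top(X_t-X_{\pi^n(t)}).
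\]
Between samples, $dv=Av\,dt+\e A\,dW$ and $df=B^\top v\,dt+\e B^\top dW$. At rate $n$, the pair $(v,f)$ jumps to $(v-Bf,0)$.

Apply the generator of this Markov process to $V=|v|^2+n|f|^2$. The terms in $\langle v,Bf\rangle$ cancel, and the result is
\[
2\langle Av,v\rangle+n|Bf|^2-n^2|f|^2+\e^2D\le-n(n-\kappa)|f|^2+\e^2D,
\]
where $D=|A|_{\rm HS}^2+n|B|_{\rm HS}^2$. Since $V\ge0$ and its initial value is $|Fx_0|^2$, Dynkin's formula and localization give
\[
n(n-\kappa)\,\E\int_0^T|f_t|^2dt\le|Fx_0|^2+\e^2TD .
\]

The difference $z=X-X^\e$ satisfies $\dot z=Fz+Bf$ with $z_0=0$. Therefore
\[
\frac d{dt}|z|^2\le-2|B^\top z|^2+2\langle B^\top z,f\rangle\le\tfrac12|f|^2 .
\]
Thus $\sup_{t\le T}|z_t|^2\le\frac12\int_0^T|f_t|^2dt$, and the theorem follows. \qed

\end{document}
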